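# Tightening the Bridge Between Multi-Task Learning and Meta-Learning: Sharp Rates Without a Small Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) and gradient-based meta-learning (GBML) both train one representation on many tasks. Wang, Zhao and Li (2021) showed that, for wide ReLU networks of depth $L$, the test predictions of MTL and of the GBML algorithm ANIL differ by $O(\lambda\tau+1/L)$, where $\lambda$ and $\tau$ are the inner-loop step size and number of steps. We improve both terms. The term $\lambda\tau$ can be deleted. On new test inputs, the term $1/L$ becomes $1/L^2$ if the labels are centered or the test head is fine-tuned to convergence. It becomes $1/L^3$ if fine-tuning converges and every task is centered. We prove that the rates $1/L$ and $1/L^2$ are attained. We also give a relative bound with an absolute constant that allows exponentially many tasks. The results extend to MAML, and the passage from finite networks to kernels is proved for ReLU itself, with error $O(h^{-1/2})$ at width $h$.

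## 1 Introduction

MTL trains shared hidden layers with one head per task (Caruana, 1997). GBML methods such as MAML (Finn et al., 2017) and ANIL (Raghu et al., 2020) differentiate through an inner adaptation loop, which costs much more. Wang et al. (2021) argued that the cheaper method can replace the more expensive one. Their main theorem states that, above a width $h^*=O(\epsilon^{-2})$,

$$\|F_{\rm ANIL}-F_{\rm MTL}\|_2\le O(\lambda\tau+1/L)+\epsilon. \tag{1}$$

The first term is small only when ANIL barely adapts. The second is also less informative than it appears. We show that, with centered labels, the whole effect of training the hidden layers is of order $1/L$. In that case an untrained network is as close to ANIL as (1) guarantees MTL to be. This raises a question:

> *Are MTL and ANIL closer to each other than to an untrained network, even when the inner loop is strong?*

We answer yes. Our contributions are as follows.

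- *No dependence on the inner loop.* The predictor learned by a wide ANIL or MAML network does not depend on $\lambda$ or $\tau$, up to $O(h^{-1/2})$ (Lemma 1, Corollary 1).
- *Faster rates in depth.* The gap is always $O(1/L)$, and is $O(1/L^2)$ or $O(1/L^3)$ under common conditions (Theorem 1). The first two rates are sharp (Theorem 2).
- *Many tasks.* Bound (1) treats the sample size as a constant. For $N$ tasks of $n$ separated samples, we prove a relative bound $O(n/L)$ whenever $L\gtrsim\sqrt{\log(2Nn)}$ (Theorem 3).

## 2 Related Work

**Multi-Task Learning and Meta-Learning.** The closest work is Wang et al. (2021). We adopt their setting, and the kernel description of MTL and ANIL is theirs. We know of no later improvement of (1). Wang et al. (2022) derive a kernel description of MAML for small inner learning rates. Collins et al. (2022) and Yüksel et al. (2023) show that ANIL-type methods learn shared linear representations, which is a different regime. Zhai et al. (2023) show that reweighting samples does not change the interpolant found by a wide network. We apply the same principle to the matrix of weights created by the inner loop.

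**Wide and Deep Networks.** The Neural Tangent Kernel (NTK) is due to Jacot et al. (2018). Lee et al. (2019) prove an $O(h^{-1/2})$ linearization error for activations with a Lipschitz derivative. For ReLU, we refine the counting of sign changes in Allen-Zhu et al. (2019) and use Gaussian conditioning as in Arora et al. (2019). Yang and Hu (2021) observed that a freshly drawn head erases pretraining in the kernel regime.

The large-depth NTK was studied by Hayou et al. (2019), Xiao et al. (2020), and Terjék and González-Sánchez (2025). Our Lemma 4 is essentially the entrywise expansion in the last of these. Liang and Tran-Bach (2020) connect compositional kernels to branching processes, and we use their connection to compare two kernels. Bounding eigenvalues through entrywise powers of a Gram matrix is standard (e.g., Nguyen et al., 2021).

## 3 Preliminaries

### 3.1 Network Architectures

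Inputs are unit vectors in $\mathbb R^d$, $d\ge2$. For depth $L\ge3$, width $h$ and $\sigma(z)=\max(z,0)$, set

$$a^0=x,\qquad z^l=W^la^{l-1},\qquad a^l=\sqrt{2/h}\,\sigma(z^l)\qquad(1\le l\le L-1).$$

The features are $\phi(x)=a^{L-1}$, and a head $w\in\mathbb R^h$ outputs $w^\top\phi(x)$. Weights are initially standard Gaussian. This is He initialization in the NTK parameterization.

Like Wang et al. (2021), we take initial outputs to be zero. We arrange this by subtracting from each output its initial value. We write the results for scalar labels. With $k$ outputs they hold coordinate by coordinate, because Lemma 2 makes the kernels block diagonal across outputs.

Wang et al. (2021) describe the test head as randomly initialized, while their kernels correspond to heads that start from the same draw (see Lemma 2). We cover both readings.

- **Shared initialization.** All training heads and the test head start from one random vector.
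- **Fresh initialization.** The test head is drawn independently. The training heads are initially all equal or all independent.

### 3.2 Multi-Task Learning

There are $N$ training tasks $(X_i,Y_i)$ of $n$ samples each. The $M=Nn$ inputs $\mathcal X=(x_1,\dots,x_M)$ are distinct, and $\mathcal Y\in\mathbb R^M$ collects the labels. Let $\bar y_i$ be the mean label of task $i$, let $\bar y$ be the overall mean, and put $m=\max_i|\bar y_i|$.

MTL gives each task its own head and minimizes $\frac12\sum_i\|r_i\|^2$, where $r_i$ is the vector of outputs minus labels on task $i$.

### 3.3 Gradient-Based Meta-Learning and ANIL

ANIL has one head, which it adapts to each task before evaluating the loss. As in Wang et al. (2021), the training tasks have no query-support split. Write $\hat K(x,x')=\langle\phi(x),\phi(x')\rangle$. Adapting the head is a linear least-squares procedure, so the loss is exactly

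$$\mathcal L_{\rm ANIL}=\tfrac12\sum_i\big\|p\big(\hat K(X_i,X_i)\big)\,r_i\big\|^2. \tag{2}$$

Here $p(\mu)=(1-\lambda\mu)^\tau$ for gradient steps, $p(\mu)=e^{-\lambda\tau\mu}$ for gradient flow, and $p(\mu)=(1+\lambda\mu)^{-1}$ for a proximal step.

Both MTL and ANIL are trained to convergence by gradient descent with step size $\eta$, or by gradient flow.

### 3.4 Fine-Tuning on a Test Task

A test task has query inputs $X$ and support data $(X',Y')$ with $n'$ distinct inputs. We call its inputs *new* if no point of $X$ or $X'$ is a training input.

The test head is fine-tuned with rate $\hat\lambda$ for time $\hat\tau\in[0,\infty]$. If $f$ is its output beforehand and $\hat K'=\hat K(X',X')$, the prediction is

$$F(x)=f(x)+\hat K(x,X')\hat K'^{-1}\big[I-q(\hat K')\big]\big(Y'-f(X')\big). \tag{3}$$

Here $q(\mu)=e^{-\hat\lambda\hat\tau\mu}$ for gradient flow. For gradient steps, $q(\mu)=(1-\hat\lambda\mu)^{\hat\tau}$, and we assume $\hat\lambda n'\le1$. For $\hat\tau=\infty$ we have $q\equiv0$. Put

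$$q_*=q(n')\le e^{-\hat\lambda\hat\tau n'}.$$

## 4 Theoretical Analysis

### 4.1 Test Predictions Do Not Depend on the Inner Loop

**NTK and NNGP Kernels.** Let $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$. As functions of $u=\langle x,x'\rangle$, the Neural Network Gaussian Process (NNGP) kernel and the NTK are given by

$$K_1=\Theta_1=u,\qquad K_{l+1}=\kappa(K_l),\qquad\Theta_{l+1}=K_{l+1}+\kappa'(K_l)\,\Theta_l. \tag{4}$$

Write $K=K_L$, $\Theta=\Theta_L$ and $B=B_L=\Theta-K$. Thus $B$ is the contribution of the hidden layers. Define

$$\mathbf B=B(\mathcal X,\mathcal X),\quad\mathbf K=K(\mathcal X,\mathcal X),\quad\mathbf D=\operatorname{diag}\big(K(X_i,X_i)\big)_{i=1}^N,\quad K'=K(X',X').$$

The last three matrices are positive definite (Appendix A).

We assume throughout that $p(\mathbf D)$ is invertible. This always holds for gradient flow and proximal steps. For gradient steps it excludes at most $M$ values of $\lambda$, none below $1/n$.

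With $v(x)=K'^{-1}K(X',x)$, define

$$G(x)=v(x)^\top[I-q(K')]Y',\qquad(\mathcal Ag)(x)=g(x)-v(x)^\top[I-q(K')]\,g(X').$$

The function $G$ is the prediction obtained by fine-tuning on *untrained* hidden layers.

**Lemma 1 (Test Predictions).** *Fix the data, $L$, $p$, $q$ and $\delta>0$. There are $\eta^*,h_0,C_1>0$ such that, for $h\ge h_0$ and $\eta\le\eta^*$, the following holds with probability at least $1-\delta$. Both algorithms converge to zero training loss, and*

$$\|F_\bullet(X)-G(X)-(\mathcal Ag_\bullet)(X)\|_2\le C_1h^{-1/2},\qquad\bullet\in\{{\rm ANIL},{\rm MTL}\}.$$

*Under shared initialization, $g_\bullet(x)=B(x,\mathcal X)\alpha_\bullet$ with*

$$\alpha_{\rm ANIL}=(\mathbf B+\mathbf K)^{-1}\mathcal Y,\qquad\alpha_{\rm MTL}=(\mathbf B+\mathbf D)^{-1}\mathcal Y.$$

*Under fresh initialization, $g_{\rm ANIL}=g_{\rm MTL}=0$.*

**Remark.** The function $p$ does not appear in these predictors. The cancellation can also be seen in the formulas of Wang et al. (2021). With $T=p(\mathbf D)$, their ANIL predictor contains the product $T\,[T\,\Theta(\mathcal X,\mathcal X)\,T]^{-1}\,T\mathcal Y$. They expand its factors separately for small $\lambda\tau$, but the product equals $\Theta(\mathcal X,\mathcal X)^{-1}\mathcal Y$. The trend in $\lambda\tau$ in their Figure 1 therefore cannot come from these formulas as printed.

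Their reduction to kernels assumes a small $\lambda$ and relies on results for smooth activations, so we prove Lemma 1 directly.

*Proof Sketch.* By (2), ANIL is a weighted least-squares problem with almost constant weights. The parameters move almost entirely within the span of the initial gradients. In that span the linearized model has only one interpolant, whatever the weights. Vectors in the span perturb all neurons by comparably small amounts, which limits sign changes enough to give the rate $h^{-1/2}$. See Appendices B.1–B.3.

### 4.2 Closeness Between MTL and ANIL

**Theorem 1.** *Fix the training data and a test task. There is a constant $C$, depending only on them, with the following property. For every $L\ge3$, every $p$ and $q$ as above, and all $\epsilon,\delta\in(0,1)$, there is $h^*=O(\epsilon^{-2})$ such that, for $h\ge h^*$, $\eta\le\eta^*$ and either initialization, with probability at least $1-\delta$,*

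$$\|F_{\rm ANIL}(X)-F_{\rm MTL}(X)\|_2\le\frac CL+\epsilon. \tag{5}$$

*If the test inputs are new, then moreover*

$$\|F_{\rm ANIL}(X)-F_{\rm MTL}(X)\|_2\le C\left(\frac{q_*|\bar y|}{L}+\frac{q_*+m}{L^2}+\frac1{L^3}\right)+\epsilon. \tag{6}$$

**Remark.** The constant $C$ is independent of $\lambda,\tau,\hat\lambda,\hat\tau$ and $L$. The constant in $h^*$ may depend on all of these, on the data and on $\delta$. Call fine-tuning *long* if $\hat\lambda\hat\tau n'\ge\log L$, so that $q_*\le1/L$. The bounds then compare as follows.

| Setting | Wang et al. (2021) | Theorem 1 |
|---|---|---|
| Any test task | $O(\lambda\tau+1/L)$ | $O(1/L)$ |
| New inputs, and either $\bar y=0$ or long fine-tuning | $O(\lambda\tau+1/L)$ | $O(1/L^2)$ |
| New inputs, all $\bar y_i=0$, and long fine-tuning | $O(\lambda\tau+1/L)$ | $O(1/L^3)$ |

Class-balanced tasks with centered one-hot labels satisfy $\bar y_i=0$.

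*Proof Sketch.* The vector $\alpha_{\rm ANIL}-\alpha_{\rm MTL}$ has size $O(m/L^2+1/L^3)$. Between distinct inputs, $B$ equals a common value of order $L$ plus a bounded term. The leading part of $g_{\rm ANIL}-g_{\rm MTL}$ is therefore a constant function. Fine-tuning multiplies constant functions by $q_*+O(L^{-2})$. See Appendices B.4–B.5.

For the lower bounds we use shared initialization and write

$$\Delta_L=\mathcal A(g_{\rm ANIL}-g_{\rm MTL}).$$

By Lemma 1, this is the infinite-width limit of $F_{\rm ANIL}-F_{\rm MTL}$.

**Theorem 2 (Sharpness).** *Fix $q$ and a test task with new inputs, and let $x,\tilde x$ be query inputs outside $X'$. There are functions $\chi,\chi_0$ on the unit sphere minus $\mathcal X$, depending only on the training data, such that the following hold as $L\to\infty$.*

*(a)* $\displaystyle L\,\Delta_L(x)\to-\frac{4M(M-n)}{(M+3)^2}\,q_*\bar y.$

*(b) $L^2\big(\Delta_L(x)-\Delta_L(\tilde x)\big)\to\chi(x)-\chi(\tilde x)$. The function $\chi$ is non-constant if $N\ge2$ and $m>0$.*

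*(c) For both algorithms, $\mathcal Ag_\bullet(x)=O(q_*|\bar y|+1/L)$ and $L\big(\mathcal Ag_\bullet(x)-\mathcal Ag_\bullet(\tilde x)\big)\to\chi_0(x)-\chi_0(\tilde x)$. The function $\chi_0$ is non-constant if $\mathcal Y\ne0$.*

**Remark.** Parts (a) and (b) show that the first two rates in the table cannot be improved. We do not claim this for the third. Part (c) answers the question in the introduction. Training changes the difference between two predictions at order $1/L$, and MTL and ANIL make the *same* change at that order.

### 4.3 Many Tasks, and MAML

The constant in Theorem 1 depends on the dataset. The next bound has an absolute constant. Let $\mathcal H$ be the reproducing kernel Hilbert space of the normalized kernel $B/L$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $|\langle x_a,x_b\rangle|\le1-\gamma$ for all $a\ne b$, where $\gamma\in(0,1]$, and that $L^2\ge C_0\gamma^{-1}\log(2M)$. Then*

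$$\|g_{\rm ANIL}-g_{\rm MTL}\|_{\mathcal H}\le\frac{C_0n}{L}\|g_{\rm ANIL}\|_{\mathcal H}.$$

*Consequently, for every test task, every finite $\hat\tau$ and every unit vector $x$,*

$$|\Delta_L(x)|\le\frac{C_0n}{L}\Big(1+\sqrt{\hat\lambda\hat\tau n'}\Big)\|g_{\rm ANIL}\|_{\mathcal H}.$$

*The norm $\|g_{\rm ANIL}\|_{\mathcal H}$ is at most $\sqrt6\,\|\mathcal Y\|_2$, and at most the norm of any function in $\mathcal H$ that fits the training data. The factor $n/L$ in the first inequality is optimal.*

*Proof Sketch.* Both $K$ and $B$ are generating functions of one branching process, with $B$ weighted by the number of descendants. A process that survives $L-1$ generations has at least $L-1$ descendants. This leads to $\mathbf K\preceq O(1/L)\mathbf B$ on every dataset. Separation gives $\mathbf D\preceq O(n/L)\mathbf B$. See Appendix B.6.

**Corollary 1.** *Replace ANIL by MAML, whose inner loop takes $\tau$ gradient steps of size $\lambda$ on all layers, and keep the test protocol of Section 3.4. If $1/\lambda$ is not an eigenvalue of any $\Theta(X_i,X_i)$, then Lemma 1 and Theorems 1–3 hold with $g_{\rm MAML}=g_{\rm ANIL}$.*

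*Proof Sketch.* Only the weight matrix changes, and it cancels again. See Appendix B.7.

## 5 Conclusion

For wide ReLU networks trained to convergence, the inner loop does not affect what ANIL or MAML learns. The remaining gap to MTL comes from using one head rather than many, and fine-tuning removes its leading term.

Our analysis is theoretical and concerns fully connected networks in the kernel regime, with the width taken large before the depth. It does not address residual architectures, query-support splits during training, or feature learning.

# Appendix

**Overview of the Appendix.** Appendix A gives series expansions of the kernels. Appendices B.1–B.3 prove Lemma 1, and B.4–B.5 prove Theorems 1 and 2. Appendix B.6 proves Theorem 3, and B.7 proves Corollary 1.

## A More on the Kernels

We have $\kappa(0)=1/\pi$, $\kappa'(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa(1)=\kappa'(1)=1$. Hence $\kappa$ is the generating function of a probability law with mean one that charges $0$, $1$ and every even positive integer.

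Let $Z_0=1,Z_1,\dots$ be the Galton–Watson process with this offspring law. Then $K_l(u)=\mathbb E\,u^{Z_{l-1}}$. Unrolling (4) gives

$$B(u)=\sum_{l=1}^{L-1}K_l\prod_{j=l}^{L-1}\kappa'(K_j)=\mathbb E\big[(Z_1+\dots+Z_{L-1})\,u^{Z_{L-1}}\big]. \tag{7}$$

Indeed, by the chain rule the $l$-th summand is $K_l\cdot(\kappa^{\circ(L-l)})'(K_l)=\mathbb E[Z_{L-l}K_l^{Z_{L-l}}]$. By the branching property, this equals $\mathbb E[Z_{L-l}u^{Z_{L-1}}]$. In particular, $B(1)=L-1$.

Let $\Gamma$ be the Gram matrix of distinct unit vectors. Its entrywise powers $\Gamma^{\circ j}$ are positive semidefinite by the Schur product theorem, and $\Gamma^{\circ j}+\Gamma^{\circ(j+1)}\to2I$. For $L\ge3$, every value of $Z_{L-1}$ has positive probability. Therefore $K$ is positive definite on distinct inputs.

## B Proof

### B.1 Kernels at Initialization

Let $\theta$ collect the hidden weights $\vartheta$ and all heads $w_c$, including the test head. Put $f_{x,c}=w_c^\top\phi(x)$, where $x$ ranges over the finitely many training and test inputs. A subscript $0$ marks initial values. Matrix norms are operator norms unless stated otherwise.

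In B.1–B.3 and B.7, constants may depend on the data, $L$, the inner loop, $q$, $\delta$ and the radius $R$ introduced below. They never depend on $h$, $\eta$, the training time, or the parameter $\rho$ introduced below.

Derivatives are those of backpropagation, which treats $\Sigma^l=\operatorname{diag}(\mathbb 1[z^l>0])$ as constant. They can be integrated along absolutely continuous paths, because a pre-activation has zero derivative almost everywhere on the set where it vanishes. Define

$$b^{L-1}=\sqrt{2/h}\,w_c,\qquad\xi^l=\Sigma^lb^l,\qquad b^l=\sqrt{2/h}\,(W^{l+1})^\top\xi^{l+1}.$$

Then $\nabla_{W^l}f_{x,c}=\xi^l(a^{l-1})^\top$ and $\nabla_{w_c}f_{x,c}=\phi(x)$. The derivative of $z^l$ in a direction $v$ with layer blocks $v^l$ satisfies

$$\dot z^1[v]=v^1x,\qquad\dot z^{l+1}[v]=v^{l+1}a^l+\sqrt{2/h}\,W^{l+1}\Sigma^l\dot z^l[v]. \tag{8}$$

With probability tending to one, all initial weight matrices and heads have norm at most $3\sqrt h$. Whenever the hidden matrices have norm at most $4\sqrt h$, these recursions give

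$$\|a^l\|\le C,\quad\|\partial_\theta z^l\|\le C,\quad\|\partial_\theta a^l\|\le Ch^{-1/2},\quad b^l=A^l(\vartheta)w_c\ \text{ with }\ \|A^l\|\le Ch^{-1/2}. \tag{9}$$

If also $\|w_c\|\le4\sqrt h$, then $\|b^l\|\le C$ and $\|\nabla f_{x,c}\|\le C$.

**Lemma 2.** *At initialization, $\hat K(x,x')=K(x,x')+O_P(h^{-1/2})$. Up to $O_P(h^{-1/2})$, the product $\langle\nabla_\vartheta f_{x,c},\nabla_\vartheta f_{x',c'}\rangle$ equals $B(x,x')$ if the two heads are equal, and $0$ if they are independent.*

*Proof.* Primes denote quantities for $(x',c')$. Let $\hat u$ be the cosine of the angle between $a^{l-1}$ and $a'^{\,l-1}$. Given the earlier layers, $\langle a^l,a'^{\,l}\rangle$ and $\frac2h\operatorname{tr}(\Sigma^l\Sigma'^{\,l})$ are averages of $h$ i.i.d. terms. Their means are $\|a^{l-1}\|\|a'^{\,l-1}\|\kappa(\hat u)$ and $\kappa'(\hat u)$.

If $l=1$ or $x=x'$, then $\hat u=K_l$ exactly. Otherwise $K_l\in[0,1)$, and both $\kappa$ and $\kappa'$ are Lipschitz near $K_l$. By Chebyshev's inequality and induction, the two averages equal $K_{l+1}$ and $\kappa'(K_l)$ up to $O_P(h^{-1/2})$.

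For independent heads, (9) gives $\langle\xi^l,\xi'^{\,l}\rangle=w_c^\top Aw_{c'}$, where $A$ depends only on $\vartheta$ and $\|A\|_F\le Ch^{-1/2}$. This is $O_P(h^{-1/2})$.

For equal heads, Chebyshev's inequality gives $\langle\xi^{L-1},\xi'^{\,L-1}\rangle=\kappa'(K_{L-1})+O_P(h^{-1/2})$. For $l<L-1$, let $W=W^{l+1}$, let $\tilde W$ be an independent copy, and let $\Pi$ project onto the span of $a^l$ and $a'^{\,l}$. Replacing $W$ by $W\Pi+\tilde W(I-\Pi)$ preserves the law of the network and leaves $\xi^{l+1}$ and $\xi'^{\,l+1}$ unchanged. After the replacement,

$$\xi^l=\sqrt{2/h}\,\Sigma^l\big[\tilde W^\top\xi^{l+1}+\Pi(W-\tilde W)^\top\xi^{l+1}\big].$$

The second term in brackets is the image of $w_c$ under an independent matrix of rank at most two and norm $O_P(1)$. It is therefore $O_P(1)$. Chebyshev's inequality in $\tilde W$ now gives

$$\langle\xi^l,\xi'^{\,l}\rangle=\kappa'(K_l)\langle\xi^{l+1},\xi'^{\,l+1}\rangle+O_P(h^{-1/2}).$$

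Summing $\langle\xi^l,\xi'^{\,l}\rangle\langle a^{l-1},a'^{\,l-1}\rangle$ over $l$ yields the sum in (7). ∎

### B.2 Stability of the Gradients

Let $V$ be the span of all $\nabla f_{x,c}(\theta_0)$, and let $P$ be the orthogonal projection onto $V$. Consider the closed convex set

$$\mathcal U(R,\rho)=\big\{\theta:\ \|P(\theta-\theta_0)\|\le R,\ \ \|(I-P)(\theta-\theta_0)\|\le\rho h^{-1/4}\big\}.$$

**Lemma 3.** *Given $\delta$ and $R$, there is $C\ge1$ such that the following holds for each $\rho\ge C$ and all sufficiently large $h$. With probability at least $1-\delta$, for all $\theta\in\mathcal U(R,\rho)$ and all $f=f_{x,c}$,*

$$\|\nabla f(\theta)-\nabla f(\theta_0)\|\le C\sqrt\rho\,h^{-1/4},\qquad\|P(\nabla f(\theta)-\nabla f(\theta_0))\|\le C\rho\,h^{-1/2}.$$

*Proof.* Take $h\ge\rho^4$, so that $\|\theta-\theta_0\|\le R+1$. For large $h$, (9) holds on $\mathcal U(R,\rho)$, and hence $\|a^l-a^l_0\|\le Ch^{-1/2}$.

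The Gram matrix of the spanning vectors of $V$ dominates that of their head components. By Lemma 2 and Appendix A, its least eigenvalue is bounded below with probability tending to one. So each $v\in V$ is a combination of these vectors with coefficients $O(\|v\|)$.

*Step 1: few neurons are near zero.* Fix $x$ and $l$. Consider the vectors $\sqrt h\,b_0^l$, one for each head, and the vectors

$$\sqrt h\,\dot z_0^l[\nabla f_{x',c}(\theta_0)]=\sqrt h\,\partial_\vartheta z_0^l(x)\,\partial_\vartheta\phi_0(x')^\top w_{c,0}.$$

Let $e_j$ be one plus the sum of the absolute values of their $j$-th coordinates. Then

$$|b^l_{0,j}|\le e_jh^{-1/2},\qquad|\dot z^l_0[v]_j|\le C\|v\|\,e_jh^{-1/2}\quad(v\in V). \tag{10}$$

Let $\mathcal E$ be the event that all $\|W^{l'}_0\|\le3\sqrt h$ and all $\|a_0^{l'}\|\ge\frac12$. It depends only on $\vartheta_0$, and its probability tends to one. Given $\vartheta_0\in\mathcal E$, the coordinates above are centered Gaussians with bounded variance, by (9). Thus $\mathbb E[e_j^4\mid\vartheta_0]\le C$.

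Put $\mathcal S=\{j:|z^l_{0,j}|\le\rho e_jh^{-1/2}\}$. On $\mathcal E$,

$$\mathbb E\big[e_j^2\,\mathbb 1_{j\in\mathcal S}\mid\vartheta_0\big]\le C\min\Big(1,\frac{\rho^2}{h\,(z^l_{0,j})^2}\Big).$$

Given earlier layers with $\|a_0^{l-1}\|\ge\frac12$, the density of $z^l_{0,j}$ is at most one. Integrating gives $\mathbb E[\mathbb 1_{\mathcal E}\,e_j^2\,\mathbb 1_{j\in\mathcal S}]\le C\rho h^{-1/2}$. By Markov's inequality, with the required probability, for all $x$ and $l$,

$$h^{-1}\sum_{j\in\mathcal S}e_j^2\le C\rho h^{-1/2}. \tag{11}$$

The rest of the proof is deterministic.

*Step 2: few neurons change sign.* Let $v=P(\theta-\theta_0)$ and write $z^l=z_0^l+\dot z^l_0[v]+\zeta^l$. Define

$$\mathcal F=\{j:z_j^lz_{0,j}^l\le0\},\qquad\nu_l^2=h^{-1}\sum_{j\in\mathcal F}e_j^2.$$

For $j\in\mathcal F\setminus\mathcal S$ we have $|z_j^l-z_{0,j}^l|>\rho e_jh^{-1/2}$. If $\rho\ge2CR$, then (10) forces $|\zeta_j^l|\ge\frac12\rho e_jh^{-1/2}$. With (11), this gives

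$$\nu_l\le C\sqrt\rho\,h^{-1/4}+2\|\zeta^l\|/\rho. \tag{12}$$

The vector $y^l=\sigma(z^l)-\sigma(z_0^l)-\Sigma_0^l\dot z_0^l[v]$ satisfies $|y^l_j|\le|\zeta_j^l|+2|\dot z^l_0[v]_j|\,\mathbb 1_{j\in\mathcal F}$. Hence $\|y^l\|\le\|\zeta^l\|+C\nu_l$. With $v_\perp=\theta-\theta_0-v$, equation (8) gives $\zeta^1=v_\perp^1x$ and

$$\zeta^{l+1}=(W^{l+1}-W_0^{l+1})(a^l-a_0^l)+v_\perp^{l+1}a_0^l+\sqrt{2/h}\,W_0^{l+1}y^l.$$

Thus $\|\zeta^{l+1}\|\le C(\rho h^{-1/4}+\|\zeta^l\|+\nu_l)$. Induction with (12) yields

$$\|\zeta^l\|\le C\rho h^{-1/4},\qquad\nu_l\le C\sqrt\rho\,h^{-1/4}.$$

*Step 3: the first bound.* The matrix $\Sigma^l-\Sigma_0^l$ is supported on $\mathcal F$. So (10) gives $\|\xi^l-\xi^l_0\|\le\|b^l-b_0^l\|+\nu_l$. Also,

$$\|b^{L-1}-b_0^{L-1}\|\le Ch^{-1/2},\qquad\|b^l-b_0^l\|\le C\big(h^{-1/2}+\|\xi^{l+1}-\xi_0^{l+1}\|\big).$$

By downward induction, all these differences are at most $C\sqrt\rho\,h^{-1/4}$. The formulas for $\nabla f$ now give the first bound.

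*Step 4: the second bound.* Take a unit vector $\tilde v\in V$. Regard $f$ as $z^L$, with $W^L=w_c^\top$, and put $t^l=\dot z^l[\tilde v]-\dot z_0^l[\tilde v]$. By (8), $t^1=0$ and

$$t^{l+1}=\sqrt{2/h}\,W^{l+1}\big[\Sigma^lt^l+(\Sigma^l-\Sigma_0^l)\dot z_0^l[\tilde v]\big]+O(h^{-1/2}).$$

Unrolling this recursion gives

$$\langle\nabla f(\theta)-\nabla f(\theta_0),\tilde v\rangle=\sum_{l=1}^{L-1}\big\langle b^l,(\Sigma^l-\Sigma_0^l)\dot z_0^l[\tilde v]\big\rangle+O(h^{-1/2}).$$

By Cauchy–Schwarz on $\mathcal F$ and (10), each summand has absolute value at most $(\nu_l+\|b^l-b_0^l\|)\,C\nu_l\le C\rho h^{-1/2}$. ∎

### B.3 Training Dynamics and Proof of Lemma 1

Let $r(\theta)\in\mathbb R^M$ be the training residual before adaptation, so that $r(\theta_0)=-\mathcal Y$. Let $J(\theta)$ be its Jacobian. By Lemma 2, $J_0J_0^\top=H+O(h^{-1/2})$ with the required probability, where

- $H=\mathbf B+\mathbf K$ for ANIL;
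- $H=\mathbf B+\mathbf D$ for MTL with equal initial heads;
- $H=\operatorname{diag}(\Theta(X_i,X_i))$ for MTL with independent heads.

In each case $H\succ0$.

Write $\operatorname{neg}(s)$ for any vector $v$ with $\|v\|\le C\sqrt\rho\,h^{-1/4}s$ and $\|Pv\|\le C\rho h^{-1/2}s$. Lemma 3 has two consequences for $\theta\in\mathcal U=\mathcal U(R,\rho)$.

**(F1)** $J(\theta)^\top y=J_0^\top y+\operatorname{neg}(\|y\|)$.

**(F2)** If $v=J_0^\top y+\operatorname{neg}(s)$ and $\|y\|\le Cs$, then

$$\langle\nabla f_{x,c}(\theta),v\rangle=\langle\nabla f_{x,c}(\theta_0),J_0^\top y\rangle+O(\rho h^{-1/2}s).$$

If also $\theta+v\in\mathcal U$, the same formula holds for $f_{x,c}(\theta+v)-f_{x,c}(\theta)$.

To check (F2), write $\nabla f_{x,c}(\theta)=\nabla f_{x,c}(\theta_0)+\operatorname{neg}(1)$ and expand. The two mixed terms involve only the projections of the errors onto $V$. The product of the two errors is $O(\rho h^{-1/2}s)$. The last assertion follows by integrating along the segment.

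**The gradient of the loss.** We claim that on $\mathcal U$,

$$\nabla\mathcal L(\theta)=J_0^\top Q\,r(\theta)+\operatorname{neg}(\|r(\theta)\|) \tag{13}$$

for a fixed matrix $Q\succ0$. For MTL this is (F1), with $Q=I$.

For ANIL take $Q=p(\mathbf D)^2$. By (2), $\mathcal L=\frac12r^\top\hat Qr$, where $\hat Q$ is a smooth function of the matrices $\hat K(X_i,X_i)$. By (9) and Lemma 2, both $\hat Q-Q$ and $\partial_\theta\hat Q$ are $O(h^{-1/2})$ on $\mathcal U$. Since $\|r\|\le C$ there, $\nabla\mathcal L=J^\top Qr+O(h^{-1/2}\|r\|)$. Now (F1) gives (13).

**Convergence.** Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $Q^{1/2}HQ^{1/2}$. Take

$$\eta\le1/\mu_+,\qquad R=1+4\sqrt{\mu_+}\,\|Q^{1/2}\mathcal Y\|/\mu_-.$$

Suppose $\theta_0,\dots,\theta_t\in\mathcal U$, and write $\tilde r_j=Q^{1/2}r(\theta_j)$. For $j<t$, (13) and (F2) give

$$\tilde r_{j+1}=(I-\eta Q^{1/2}HQ^{1/2})\tilde r_j+O(\eta\rho h^{-1/2}\|\tilde r_j\|).$$

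For large $h$ this implies $\|\tilde r_{j+1}\|\le(1-\eta\mu_-/2)\|\tilde r_j\|$. Hence $\eta\sum_{j\le t}\|\tilde r_j\|\le2\|Q^{1/2}\mathcal Y\|/\mu_-$. Summing (13),

$$\theta_{t+1}-\theta_0=J_0^\top\alpha_t+\operatorname{neg}(1),\qquad\alpha_t=-\eta Q^{1/2}\sum_{j\le t}\tilde r_j. \tag{14}$$

For large $h$ we have $\|J_0^\top Q^{1/2}\|\le2\sqrt{\mu_+}$, so $\|J_0^\top\alpha_t\|\le R-1$.

The constant $C$ implicit in (14) does not depend on $\rho$. Fix $\rho$ with $C\sqrt\rho<\rho$, and then take $h$ large enough that $C\rho h^{-1/2}<1$. Then $\theta_{t+1}\in\mathcal U$, which closes the induction. For gradient flow, use integrals in place of sums and a first exit time in place of the induction.

**The limit.** It follows that $\theta_t$ and $\alpha_t$ converge and that $r(\theta_\infty)=0$. Applying (F2) to (14) gives $0=-\mathcal Y+H\alpha_\infty+O(h^{-1/2})$. Therefore

$$\alpha_\infty=H^{-1}\mathcal Y+O(h^{-1/2}),$$

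and the leading term does not involve $Q$.

Now apply (F2) to the test head. It is a separate parameter, so only hidden-layer gradients contribute to the inner product. By Lemma 2, its output before fine-tuning is $B(x,\mathcal X)H^{-1}\mathcal Y+O(h^{-1/2})$ under shared initialization, and $O(h^{-1/2})$ under fresh initialization. Finally, $\hat K=K+O(h^{-1/2})$ on $\mathcal U$, and $K'\succ0$. Substituting into (3) proves Lemma 1. ∎

### B.4 Kernel Structures at Large Depth

**Lemma 4.** *Let $\beta=B_L(0)$ and fix $u\in[-1,1)$. As $L\to\infty$,*

$$1-K_L(u)\sim\frac{9\pi^2}{2L^2},\qquad\beta\sim\frac L4,\qquad B_L(u)-\beta\to\psi(u),$$

*where $\psi$ is finite and non-decreasing, and $\psi(u)\to\infty$ as $u\to1$.*

*Proof.* For $t\in(0,\pi]$ we have $\kappa(\cos t)-\cos t=(\sin t-t\cos t)/\pi>0$. Also, $\kappa$ is strictly increasing. So $K_l(u)$ increases to $1$ without reaching it.

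The angle $t'=\arccos\kappa(\cos t)$ satisfies

$$2\sin^2(t'/2)=1-\cos t-\frac{\sin t-t\cos t}{\pi}=\frac{t^2}2\Big(1-\frac{2t}{3\pi}+O(t^2)\Big).$$

Thus $t'$ extends analytically to $t=0$, with $t'=t-t^2/(3\pi)+O(t^3)$. Put $s_l(u)=3\pi/\arccos K_l(u)$. Then $s_{l+1}=\Omega(s_l)$, where for some constant $c$,

$$\Omega(s)=s+1+c/s+O(s^{-2}),\qquad\Omega'(s)=1+O(s^{-2})\qquad(s\to\infty). \tag{15}$$

Hence $s_l\sim l$, which proves the first claim.

By the mean value theorem,

$$s_{l+1}(u)-s_{l+1}(0)=(1+O(l^{-2}))\,(s_l(u)-s_l(0)).$$

So $\psi(u):=\frac14\lim_l(s_l(u)-s_l(0))$ exists and is non-decreasing. By (15), $\psi(K_{j+1}(0))=j/4$ for every $j$, so $\psi(u)\to\infty$ as $u\to1$.

Since $\kappa'(\cos t)=1-t/\pi$, recursion (4) reads

$$\Theta_{l+1}=K_{l+1}+(1-3/s_l)\,\Theta_l. \tag{16}$$

Let $d_l=\Theta_l-s_l/4+c/12$. Equations (15) and (16) give $d_{l+1}=(1-3/s_l)d_l+O(l^{-2})$. As $\sum1/s_l=\infty$ and $\sum l^{-2}<\infty$, we get $d_l\to0$. So $B_L(u)=s_L(u)/4-c/12-1+o(1)$, which proves the other two claims. ∎

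**Lemma 5 (Fine-Tuning at Large Depth).** *As $L\to\infty$, the vector $v(x)$ stays bounded, and $v(x)\to\mathbf 1/n'$ if $x\notin X'$. Uniformly in $q$, the constant function $1$ satisfies $(\mathcal A1)(x)=q_*+O(L^{-2})$.*

*Proof.* Put $\varepsilon=9\pi^2/(2L^2)$. Lemma 4 gives $K'=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon I+o(\varepsilon)$, so $\|K'^{-1}\|=O(1/\varepsilon)$.

If $x\in X'$, then $v(x)$ is a coordinate vector. Otherwise,

$$K(X',x)=(1-\varepsilon)\mathbf 1+o(\varepsilon)=\frac{1-\varepsilon}{n'(1-\varepsilon)+\varepsilon}K'\mathbf 1+o(\varepsilon),$$

and so $v(x)\to\mathbf 1/n'$.

Since $K'\mathbf 1=n'\mathbf 1+O(\varepsilon)$, we have in both cases

$$v(x)^\top\mathbf 1=K(x,X')\mathbf 1/n'+O(\varepsilon)=1+O(\varepsilon).$$

The spectrum of $K'$ lies in $[0,n']$. On that interval $q$ is convex and non-increasing, with values in $[0,1]$. Hence $|q(\mu)-q_*|\le|\mu-n'|/n'$. By the spectral theorem,

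$$\|q(K')\mathbf 1-q_*\mathbf 1\|\le\|K'\mathbf 1-n'\mathbf 1\|/n'=O(\varepsilon).$$

Therefore $(\mathcal A1)(x)=1-(1-q_*)+O(\varepsilon)$. ∎

### B.5 Proofs of Theorems 1 and 2

In this subsection, implicit constants depend only on the data. By Lemma 5 and $\|I-q(K')\|\le1$, the operator $\mathcal A$ is bounded on functions of the test inputs, uniformly in $L$ and $q$.

*Proof of Theorem 1.* Apply Lemma 1 with $h^*=\max(h_0,4C_1^2)\,\epsilon^{-2}$. This settles fresh initialization. Under shared initialization it remains to bound $\Delta_L$. We may assume that $L$ is large, since finitely many depths can be absorbed into $C$.

Put

$$\mathbf B_0=\beta\mathbf 1\mathbf 1^\top+(L-1-\beta)I,\qquad S=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac34I,\qquad E=\operatorname{diag}(\mathbf 1_n\mathbf 1_n^\top)_{i=1}^N-\mathbf 1\mathbf 1^\top.$$

Lemma 4 gives $\mathbf B=\mathbf B_0+O(1)$, $\mathbf B_0/L\to S$ and $\mathbf D-\mathbf K=E+O(L^{-2})$. So $(\mathbf B+\mathbf K)^{-1}$ and $(\mathbf B+\mathbf D)^{-1}$ both equal $\mathbf B_0^{-1}+O(L^{-2})$. Since $E$ commutes with $\mathbf B_0$,

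$$\omega:=\alpha_{\rm ANIL}-\alpha_{\rm MTL}=(\mathbf B+\mathbf D)^{-1}(\mathbf D-\mathbf K)\,\alpha_{\rm ANIL}=\mathbf B_0^{-2}E\mathcal Y+O(L^{-3}). \tag{17}$$

The entries of $E\mathcal Y$ on task $i$ equal $n\bar y_i-M\bar y$. Hence $\|\omega\|=O(m/L^2+1/L^3)$. Let $g=B(\cdot,\mathcal X)\omega$, so that $\Delta_L=\mathcal Ag$. Since $|B|\le L$, we obtain (5).

Now suppose the test inputs are new. Write $g=c_L+\tilde g$, where

$$c_L=\beta\,\mathbf 1^\top\omega,\qquad\tilde g(x)=\sum_a\big(B(x,x_a)-\beta\big)\omega_a.$$

By Lemma 4, $\tilde g=O(\|\omega\|)$ on the test inputs. The vector $\mathbf 1$ is an eigenvector of $\mathbf B_0$ with eigenvalue $\mu_L\sim(M+3)L/4$, and of $E$ with eigenvalue $n-M$. So (17) gives

$$c_L=-\frac{\beta M(M-n)}{\mu_L^2}\,\bar y+O(L^{-2}). \tag{18}$$

In particular, $c_L=O(|\bar y|/L+L^{-2})$. By Lemma 5,

$$\Delta_L(x)=c_L\big(q_*+O(L^{-2})\big)+(\mathcal A\tilde g)(x). \tag{19}$$

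Inserting the bounds on $c_L$ and $\tilde g$ proves (6). ∎

**Remark.** Lemma 1 of Wang et al. (2021) prints $\Theta$ in the ANIL test kernel, while its derivation gives $B$. The printed version corresponds to ANIL keeping its trained head at test time. Theorem 1 holds for that version too. The extra term in $g$ is $K(x,\mathcal X)\alpha_{\rm ANIL}=\mathbf 1^\top\alpha_{\rm ANIL}+O(L^{-3})$, and the constant $\mathbf 1^\top\alpha_{\rm ANIL}$ obeys the same bound as $c_L$.

*Proof of Theorem 2.* Part (a) follows from (18) and (19), because $L\beta/\mu_L^2\to4/(M+3)^2$.

For (b), equation (19) gives

$$\Delta_L(x)-\Delta_L(\tilde x)=\tilde g(x)-\tilde g(\tilde x)-\big(v(x)-v(\tilde x)\big)^\top[I-q(K')]\,\tilde g(X')+O(|c_L|L^{-2}).$$

The last two terms are $o(L^{-2})$, by Lemma 5 and (18). By (17) and Lemma 4,

$$L^2\tilde g(x)\to\chi(x):=\sum_a\psi(\langle x,x_a\rangle)\,(S^{-2}E\mathcal Y)_a.$$

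If $E\mathcal Y=0$, then $\bar y_i=N\bar y$ for all $i$. For $N\ge2$, averaging over $i$ gives $\bar y=0$ and then $m=0$. So under the hypotheses of (b), some coefficient $(S^{-2}E\mathcal Y)_a$ is nonzero. As $x\to x_a$, that term of $\chi$ is unbounded while the others stay bounded. Hence $\chi$ is non-constant.

For (c), repeat the argument with $\alpha_\bullet=\mathbf B_0^{-1}\mathcal Y+O(L^{-2})$ in place of $\omega$. The constant part is now $O(|\bar y|+1/L)$. The remainder, multiplied by $L$, converges to

$$\chi_0(x)=\sum_a\psi(\langle x,x_a\rangle)\,(S^{-1}\mathcal Y)_a.$$

This function is unbounded when $\mathcal Y\ne0$. ∎

### B.6 Proof of Theorem 3

By (7), $B(u)=\sum_jb_ju^j$ with $b_j\ge0$ and $\sum_jb_j=L-1$. Let $\Gamma$ be the Gram matrix of $\mathcal X$, so that $\mathbf B=\sum_jb_j\Gamma^{\circ j}$.

**Comparing $\mathbf K$ with $\mathbf B$.** If $Z_{L-1}\ge1$, then $Z_1+\dots+Z_{L-1}\ge L-1$. Thus $b_j\ge(L-1)\Pr(Z_{L-1}=j)$ for $j\ge1$.

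The coefficient $b_0=B_L(0)$ is positive for $L\ge3$ and asymptotic to $L/4$. So $b_0\ge c_0L$ for an absolute constant $c_0\in(0,\frac14]$. Therefore $B-c_0LK$ has nonnegative Taylor coefficients, and on every dataset

$$\mathbf K\preceq\frac1{c_0L}\mathbf B. \tag{20}$$

**Comparing $\mathbf D$ with $\mathbf B$.** By (15), there is an absolute constant $s_*$ such that $s\le\Omega(s)\le s+1.1$ for $s\ge s_*$. Taking $C_0$ large ensures that $L\ge\max(4s_*,24)$.

Let $u=\cos(12\pi/L)\ge0$. Then $s_1(u)=L/4$, and $s_l(u)\le1.35L$ for $l\le L$. By (16) and induction, $\Theta_l(u)\le0.45L$ for $l\le L$. Hence $B(u)\le0.45L$.

Put $j_0=L^2/(288\pi^2)$. Since $u\ge1-72\pi^2/L^2$, we have $u^j\ge\frac34$ for $j\le j_0$. It follows that

$$\sum_{j\le j_0}b_j\le\tfrac43B(u)\le0.6L,\qquad\sum_{j>j_0}b_j\ge0.4L-1\ge L/3.$$

If $C_0\ge288\pi^2$ and $j>j_0$, the off-diagonal entries of $\Gamma^{\circ j}$ are at most $e^{-\gamma j}\le1/(2M)$ in absolute value. Gershgorin's theorem then gives $\Gamma^{\circ j}\succeq I/2$. Consequently,

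$$\mathbf B\succeq\frac L6I,\qquad\mathbf D\preceq nI\preceq\frac{6n}L\mathbf B. \tag{21}$$

**The relative bound.** We have $\|B(\cdot,\mathcal X)\alpha\|_{\mathcal H}=\sqrt L\,\|\mathbf B^{1/2}\alpha\|$. The exact identity in (17) can be written as

$$\mathbf B^{1/2}\omega=\big[\mathbf B^{1/2}(\mathbf B+\mathbf D)^{-1}\mathbf B^{1/2}\big]\big[\mathbf B^{-1/2}(\mathbf D-\mathbf K)\mathbf B^{-1/2}\big]\mathbf B^{1/2}\alpha_{\rm ANIL}.$$

The first bracket has norm at most one. By (20) and (21), the second has norm at most $\max(6n,1/c_0)/L$. This proves the first inequality.

**The pointwise bound.** Since $B(x,x)\le L$, every $g\in\mathcal H$ satisfies $\sup|g|\le\|g\|_{\mathcal H}$. Also $\|K'^{-1/2}K(X',x)\|^2\le K(x,x)=1$, and

$$\frac{1-q(\mu)}{\sqrt\mu}\le\frac{\min(1,\hat\lambda\hat\tau\mu)}{\sqrt\mu}\le\sqrt{\hat\lambda\hat\tau}.$$

Hence $|\mathcal Ag(x)|\le\big(1+\sqrt{\hat\lambda\hat\tau n'}\big)\sup|g|$, which proves the second inequality.

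**The remaining claims.** We have

$$\|g_{\rm ANIL}\|_{\mathcal H}^2\le L\,\mathcal Y^\top(\mathbf B+\mathbf K)^{-1}\mathcal Y\le L\,\mathcal Y^\top\mathbf B^{-1}\mathcal Y.$$

The right side is the least squared norm of an interpolant in $\mathcal H$. By (21), it is at most $6\|\mathcal Y\|^2$.

For optimality, take $N\ge2$ and nonzero labels that are constant on each task, with $\bar y=0$. Then $E\mathcal Y=n\mathcal Y$ and $S\mathcal Y=\frac34\mathcal Y$. By (17), the ratio $\|g_{\rm ANIL}-g_{\rm MTL}\|_{\mathcal H}/\|g_{\rm ANIL}\|_{\mathcal H}$ is asymptotic to $4n/(3L)$. ∎

### B.7 Extension to MAML

*Proof of Corollary 1.* Put $T_i=I-\lambda\Theta(X_i,X_i)$. It suffices to prove (13) with $Q=\operatorname{diag}(T_i^{2\tau})\succ0$, because the rest of B.3 uses nothing else about the loss.

Fix a task $i$ with residual $r_i$ and Jacobian $J_i$. Let $\theta^0=\theta\in\mathcal U(R,\rho)$ and $s=\|r(\theta)\|\le C$. The inner iterates are

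$$\theta^{j+1}=\theta^j-\lambda J_i(\theta^j)^\top r^j,\qquad r^j=r_i(\theta^j).$$

By (9), $\|r^j\|\le Cs$ and $\|\theta^j-\theta\|\le Cs$ for $j\le\tau$. So $\|P(\theta^j-\theta_0)\|\le R'$ for some $R'$ independent of $\rho$.

Apply Lemma 3 on $\mathcal U(R',2\rho)$. By (F1), each step taken from this set equals $-\lambda J_{i,0}^\top r^j+\operatorname{neg}(s)$. For large $\rho$, induction on $j$ therefore keeps all inner iterates in the set. Then (F2) gives

$$r^\tau=T_i^\tau r^0+O(\rho h^{-1/2}s).$$

The outer gradient for task $i$ is $A_0\cdots A_{\tau-1}J_i(\theta^\tau)^\top r^\tau$, where

$$A_j=I-\lambda J_i(\theta^j)^\top J_i(\theta^j)-\lambda\sum_{x\in X_i}r^j_x\,\nabla^2f_x(\theta^j).$$

With the activation patterns held fixed, $f_x$ is multilinear in the $L$ layers and has the prefactor $(2/h)^{(L-1)/2}$. A second derivative leaves $L-2$ weight factors, each of norm at most $4\sqrt h$. Hence $\|\nabla^2f_x\|\le Ch^{-1/2}$.

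By (F1) and (F2), each $A_j$ therefore maps $J_{i,0}^\top y+\operatorname{neg}(s)$, with $\|y\|\le Cs$, to $J_{i,0}^\top T_iy+\operatorname{neg}(s)$. So the outer gradient equals $J_{i,0}^\top T_i^{2\tau}r_i(\theta)+\operatorname{neg}(s)$. Summing over tasks gives (13). ∎
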